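# The exact condition on bounded conjugate parameters in the self-adaptive subgradient extragradient method on $\mathbb R^n$, $n\ge 3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arzuka, Chaipunya and Kumam added a conjugate gradient-type direction to the self-adaptive Halpern subgradient extragradient method, assuming that the conjugate parameters $\Gamma_j$ are summable. We determine how far this assumption can be weakened. Let $\{\Gamma_j\}$ be bounded, and let the anchoring weights satisfy $\alpha_j\to0$ and $\sum\alpha_j=\infty$. The method converges for all solvable Lipschitz pseudomonotone problems in $\mathbb R^n$, $n\ge3$, and all values of its other parameters, if and only if the following holds: for each $\epsilon>0$, the number of indices with $\Gamma_j>\epsilon$ is uniformly bounded over the intervals on which the $\alpha_j$ sum to at most one. For each bounded sequence violating this condition, we construct a problem in $\mathbb R^3$ with unbounded iterates. In Hilbert spaces, a slightly stronger condition, still weaker than $\Gamma_j\to0$, gives strong convergence when the operator is also monotone or sequentially weakly continuous. Bounded parameters with a positive infimum fail even for smooth convex minimization.

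**Keywords:** Conjugate gradient; Counterexample; Halpern iteration; Pseudomonotone operators; Variational inequality.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $B:H\to H$. The variational inequality problem asks for $x^*\in C$ with
$$\langle B(x^*),x-x^*\rangle\ge0\qquad\forall x\in C.$$
We write $S=VIP(B,C)$ for its solution set.

Korpelevich's extragradient method [9] projects twice onto $C$ in each iteration. Censor, Gibali and Reich [4] showed that a half-space suffices for the second projection:
$$\begin{cases}w_j=P_C(x_j-\lambda B(x_j)),\\ T_j=\{u:\langle x_j-\lambda B(x_j)-w_j,u-w_j\rangle\le0\},\\ x_{j+1}=P_{T_j}(x_j-\lambda B(w_j)).\end{cases}$$
Kraikaew and Saejung [10] obtained strong convergence by adding a Halpern step with weights $\alpha_j$. Yang, Liu and Liu [15] chose the step size without using the Lipschitz constant.

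Iiduka and Yamada [8] used conjugate gradient directions for strongly convex problems over fixed point sets. Arzuka, Chaipunya and Kumam brought such directions into the extragradient method [2] and into the self-adaptive Halpern subgradient extragradient method [1]. In [1], the direction $-B(x_j)$ of the first projection becomes
$$d_{j+1}=-B(x_j)+\frac{\Gamma_j}{\max\{\|d_j\|,\psi\}}\,d_j,\qquad \sum_j\Gamma_j<\infty,$$
where $\psi>0$ is arbitrary. Summability allows the new term only a finite total size, so it is natural to ask what is really needed.

Similar questions have been studied for other methods with memory. Shehu [11] proves convergence of a reflected gradient method with a summable filter and shows that a constant filter can fail. Soe, Tam and Vetrivel [12] find a sharp parameter range for the golden ratio algorithm. We know of no earlier necessary condition on the parameters $\Gamma_j$ of [1].

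We characterize the bounded sequences $\{\Gamma_j\}$ for which the convergence theorem of [1] holds in $\mathbb R^n$, $n\geq3$, for all values of the other parameters. They are exactly those satisfying
$$\sup\Big\{\#\{j\in I:\Gamma_j>\epsilon\}\ :\ I\text{ an interval},\ \sum_{j\in I}\alpha_j\le1\Big\}<\infty\qquad\forall\epsilon>0. \tag{1.1}$$
Thus $\Gamma_j$ need not tend to zero, and the anchoring weights decide how often it may be large. For instance, take $\alpha_j=(j+2)^{-1/2}$ and $b>1$, and let $\Gamma_j$ be the indicator of $\{\lfloor k^b\rfloor:k\ge1\}$. Then convergence is guaranteed in $\mathbb R^n$ exactly when $b\ge2$.

Most of the work lies in the necessity of (1.1). We construct a trajectory that waits near an unstable rest point until a large $\Gamma_j$ arrives. It then makes a long step that the step size rule does not detect, and returns to wait again. Each excursion moves it slightly along the solution set. When (1.1) fails, the anchor cannot undo these moves.

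Section 2 collects the tools. Section 3 states the algorithm and proves the convergence results, including a Hilbert space version. Section 4 contains the counterexamples and the characterization. Section 5 records what remains open.

## 2. Preliminaries

Throughout, $\alpha_j\in(0,1)$, $\alpha_j\to0$ and $\sum\alpha_j=\infty$. For a finite interval $I$ of nonnegative integers, put $\alpha(I)=\sum_{j\in I}\alpha_j$. The letter $M$ denotes constants independent of the iteration index, which may change from line to line.

**Definition 2.1.** The operator $B$ is *pseudomonotone* if $\langle B(x),y-x\rangle\ge0$ implies $\langle B(y),y-x\rangle\ge0$ for all $x,y\in H$.

A monotone operator multiplied by a positive function is pseudomonotone. If $B$ is continuous and pseudomonotone, Minty's lemma [5] states that
$$S=\{z\in C:\langle B(y),y-z\rangle\ge0\ \ \forall y\in C\}. \tag{2.1}$$
In particular, $S$ is closed and convex.

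For a convex function $g:\mathbb R^n\to\mathbb R$ and $\delta>0$, the Moreau envelope is
$$f(x)=\min_y\Big\{g(y)+\frac{\|x-y\|^2}{2\delta}\Big\}.$$
It is convex with Lipschitz gradient. The minimizer $y$ satisfies $\nabla f(x)\in\partial g(y)$, and $y\to x$ uniformly on compact sets as $\delta\to0$; see [3].

**Definition 2.2.** A set $J$ of indices is

1. *sparse* if $\sup\{\#(J\cap I):\alpha(I)\le1\}<\infty$;
2. *very sparse* if $\sup_I\big(\#(J\cap I)-\delta\,\alpha(I)\big)<\infty$ for every $\delta>0$.

Finite sets are very sparse, very sparse sets are sparse, and finite unions of sparse sets are sparse. These notions are analogues of the average dwell time of Hespanha and Morse [7], with time measured by the weights $\alpha_j$.

**Lemma 2.3.** *Let $\chi_j$ be the indicator of $J$, and let $E_j,\delta_j\ge0$. Suppose that one of the following holds for all large $j$:*

1. *$J$ is sparse and $E_{j+1}\le(1-\alpha_j/2)E_j+\delta_j(\alpha_j+\chi_j)$;*
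2. *$J$ is very sparse and $E_{j+1}\le M^{\chi_j}(1-\alpha_j)E_j+\delta_j\alpha_j$.*

*If $\{\delta_j\}$ is bounded, so is $\{E_j\}$. If $\delta_j\to0$, then $E_j\to0$.*

*Proof.* In both cases, the product of the coefficients of $E_j$ over an interval $I$ is at most a constant times $e^{-\alpha(I)/2}$. Put $t_j=\sum_{i<j}\alpha_i$. By sparsity, the sum of $\alpha_j+\chi_j$ over the indices for which $t_{j+1}$ lies in a given unit interval is uniformly bounded. Hence
$$\sup_n\sum_{j<n}(\alpha_j+\chi_j)e^{-(t_n-t_{j+1})/2}<\infty .$$
Iterating from a large index $m$ gives $E_n\le Me^{-(t_n-t_m)/2}E_m+M\sup_{j\ge m}\delta_j$. Both claims follow. ∎

**Lemma 2.4.** *Let $G$ be a Lipschitz map and let $u,v\ge0$ be Lipschitz functions with $u+\|G\|\le Mv$. Then $uG/v$, set to zero where $v=0$, is Lipschitz. Its constant depends only on $M$ and the three given Lipschitz constants.*

*Proof.* If $v(x)\ge v(y)>0$, the difference of the values at $x$ and $y$ is
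$$\frac{u(x)}{v(x)}\big(G(x)-G(y)\big)+\frac{G(y)}{v(x)}\big(u(x)-u(y)\big)+\frac{u(y)G(y)}{v(x)v(y)}\big(v(y)-v(x)\big),$$
and all three fractions are bounded. If $v(y)=0$, the difference has norm at most $M^2(v(x)-v(y))$. ∎

## 3. The Algorithm

**Assumption 1.**

- $(A_1)$ $C\subset H$ is nonempty, closed and convex.
- $(A_2)$ $S\neq\emptyset$.
- $(A_3)$ $B$ is pseudomonotone and $L$-Lipschitz on $H$.
- $(A_4)$ $\alpha_j\in(0,1)$, $\alpha_j\to0$, $\sum\alpha_j=\infty$, $\Gamma_j\ge0$ and $\bar\Gamma:=\sup_j\Gamma_j<\infty$.

These are the assumptions of [1], with boundedness of $\{\Gamma_j\}$ in place of summability. Put $J_\epsilon=\{j:\Gamma_j>\epsilon\}$. Condition (1.1) says that every $J_\epsilon$ is sparse.

> **Algorithm 1** ([1]). Choose $\mu\in(0,1)$, $\psi,\lambda_0>0$, $x_0\in H$ and $\rho\in C$. Put $d_0=-B(x_0)$. For $j=0,1,\dots$:
>
> **Step 1.** $\Theta_j=\Gamma_j/\max\{\|d_j\|,\psi\}$ and $d_{j+1}=-B(x_j)+\Theta_jd_j$.
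>
> **Step 2.** $w_j=P_C(x_j+\lambda_jd_{j+1})$ and $y_j=P_{T_j}(x_j-\lambda_jB(w_j))$, where
> $$T_j=\{u:\langle \mathbf n_j,u-w_j\rangle\le0\},\qquad \mathbf n_j=x_j+\lambda_jd_{j+1}-w_j .$$
>
> **Step 3.** $x_{j+1}=\alpha_j\rho+(1-\alpha_j)y_j$ and
> $$\lambda_{j+1}=\min\Big\{\lambda_j,\frac{\mu\|x_j-w_j\|}{\|B(x_j)-B(w_j)\|}\Big\},$$
> with $\lambda_{j+1}=\lambda_j$ if the denominator vanishes.

The formula for $T_j$ printed in [1] involves $y_j$ and is circular. The set above is the one used in estimate (3.7) of that paper. It contains $C$.

The steps $\lambda_j$ are nonincreasing and at least $\min\{\lambda_0,\mu/L\}$, so $\lambda_j/\lambda_{j+1}\to1$. With $\nu=(1+\mu)/2$ and $u_j=\|x_j-w_j\|$, it follows that
$$\lambda_j\|B(x_j)-B(w_j)\|\le\nu u_j\qquad\text{for all large }j. \tag{3.1}$$
We measure the recent motion of the iterates by
$$g_0=0,\qquad g_{j+1}=\tfrac12g_j+\|x_{j+1}-x_j\|^2,\qquad R_j=(u_j^2+g_j)^{1/2}.$$

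In the next three lemmas, Assumption 1 and (1.1) are in force. The first shows that, up to an error controlled by $g_j$, the memory only lengthens the first step. This lets us argue as for subgradient extragradient methods with two step sizes; compare [13].

**Lemma 3.1.** *There are numbers $s_j\in[1,M]$ and vectors $v_j$ with $\|v_j\|^2\le Mg_j$ such that*
$$d_{j+1}=-s_{j+1}B(x_j)+\Theta_jv_j,\qquad s_{j+1}=1+\Theta_js_j .$$

*Proof.* Let $M_0$ be the supremum in (1.1) for $\epsilon=\psi/4$, and put $\bar\theta=\max\{1,\bar\Gamma/\psi\}$. Choose $k\geq1$ with $(4\bar\theta)^{M_0}\le2^k$. Every sufficiently late interval $I$ of length $k$ has $\alpha(I)\le1$, and so
$$\prod_{j\in I}\Theta_j\le(4\bar\theta)^{M_0}4^{-k}\le2^{-k}.$$
Therefore $\prod_{j\in I}\Theta_j\le M2^{-\#I}$ for all intervals $I$.

Define $s_j$ by the stated recursion with $s_0=1$. The product bound shows that $s_j$ is bounded. Put $v_j=d_j+s_jB(x_j)$. The formula for $d_{j+1}$ follows, and
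$$v_0=0,\qquad v_{j+1}=\Theta_jv_j+s_{j+1}\big(B(x_{j+1})-B(x_j)\big).$$
Thus $\|v_j\|\le M\sum_{i<j}2^{-(j-1-i)}\|x_{i+1}-x_i\|$. The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 3.2.** *Let $z\in S$, $\gamma=(1-\nu)/100$ and $E_j=\|x_j-z\|^2+\gamma g_j$. There are $\epsilon,M>0$ such that, for all large $j$, we have $R_j^2\le ME_j$ and*
$$E_{j+1}\le(1-\alpha_j)E_j-\frac\gamma8R_j^2+M\chi_j\min\{1,R_j^2\}+\alpha_jV_j. \tag{3.2}$$
*Here $\chi_j$ is the indicator of $J_\epsilon$ and $V_j=2\langle\rho-z,x_j-z\rangle+M\alpha_j$.*

*Proof.* For $t\ge0$, define $r_j$ by
$$x_j-\lambda_jB(w_j)=w_j+t\,\mathbf n_j+r_j. \tag{3.3}$$
For $t=1$ and $t=1/s_{j+1}$, the vector $r_j-\lambda_j(B(x_j)-B(w_j))$ equals, respectively,
$$-\lambda_j\Theta_jd_j\qquad\text{and}\qquad\frac{\Theta_j}{s_{j+1}}\big(s_j(x_j-w_j)-\lambda_jv_j\big).$$
The first has norm at most $\lambda_0\Gamma_j$, and the second at most $M\Gamma_jR_j$. Choosing the better value of $t$ and using (3.1), we obtain
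$$\|r_j\|\le\nu u_j+e_j,\qquad e_j:=M\Gamma_j\min\{1,R_j\}. \tag{3.4}$$

Since $P_{T_j}(w_j+t\mathbf n_j)=w_j$, we have $\|y_j-w_j\|\le\|r_j\|$. Hence $\|y_j-x_j\|\le2u_j+e_j$. Next, $z\in T_j$, and $\langle B(w_j),w_j-z\rangle\ge0$ by (2.1). Therefore
$$\begin{aligned}\|y_j-z\|^2&\le\|x_j-z\|^2-\|x_j-y_j\|^2+2\lambda_j\langle B(w_j),w_j-y_j\rangle\\
&=\|x_j-z\|^2-u_j^2-\|y_j-w_j\|^2+2\langle t\mathbf n_j+r_j,y_j-w_j\rangle\\
&\le\|x_j-z\|^2-u_j^2+\|r_j\|^2\\
&\le\|x_j-z\|^2-(1-\nu)u_j^2+e_j^2/(1-\nu).\end{aligned}$$

Take $j$ so large that $\alpha_j\le1/4$. Expand the squared norm of $x_{j+1}-z=(1-\alpha_j)(y_j-z)+\alpha_j(\rho-z)$. In the cross term, write $y_j-z=(x_j-z)+(y_j-x_j)$ and apply Young's inequality. This gives
$$\begin{aligned}\|x_{j+1}-z\|^2\le{}&(1-2\alpha_j+2\alpha_j^2)\|x_j-z\|^2-\tfrac{1-\nu}4u_j^2+Me_j^2\\&+2\alpha_j\langle\rho-z,x_j-z\rangle+M\alpha_j^2.\end{aligned}$$
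Also,
$$g_{j+1}\le\tfrac12g_j+12u_j^2+3e_j^2+6\alpha_j^2\big(\|x_j-z\|^2+\|\rho-z\|^2\big).$$
Adding $\gamma$ times the second inequality to the first yields
$$E_{j+1}\le(1-\alpha_j)E_j-\tfrac\gamma4R_j^2+M\Gamma_j^2\min\{1,R_j^2\}+\alpha_jV_j.$$
Choosing $\epsilon$ with $M\epsilon^2\le\gamma/8$ proves (3.2).

Finally, $z=P_C(z-\lambda_js_{j+1}B(z))$. Lemma 3.1 then gives $\|w_j-z\|\le M(\|x_j-z\|+\sqrt{g_j})$, so $R_j^2\le ME_j$. ∎

The weakly continuous case of the next lemma uses the argument of Vuong [14], which also appears in [1].

**Lemma 3.3.** *Suppose that $R_j\to0$ and $x_j\rightharpoonup\bar x$ along a subsequence. Then $\bar x\in S$, provided that this convergence is strong, or $B$ is monotone, or $B$ is sequentially weakly continuous.*

*Proof.* All limits are taken along the subsequence. We have $w_j\rightharpoonup\bar x\in C$, and $r_j\to0$ by (3.4). For $y\in C$, (3.3) gives
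$$\lambda_j\langle B(w_j),y-w_j\rangle\ge\langle x_j-w_j-r_j,y-w_j\rangle\to0.$$
Hence $\langle B(w_j),y-w_j\rangle\ge-\delta_j$ for some $0\le\delta_j\to0$. Under strong convergence, we pass to the limit. If $B$ is monotone, we obtain $\langle B(y),y-\bar x\rangle\ge0$ and use (2.1).

In the remaining case we may assume $B(\bar x)\ne0$, so that $\liminf\|B(w_j)\|>0$. The points $y_j'=y+\delta_jB(w_j)/\|B(w_j)\|^2$ tend to $y$ and satisfy $\langle B(w_j),y'_j-w_j\rangle\ge0$. Thus $\langle B(y_j'),y_j'-w_j\rangle\ge0$. Pass to the limit and use (2.1). ∎

**Theorem 3.4.** *Let Assumption 1 hold, together with one of the following:*

1. *every $J_\epsilon$ is sparse, and closed bounded subsets of $C$ are compact (as when $\dim H<\infty$);*
2. *every $J_\epsilon$ is very sparse, and $B$ is monotone or sequentially weakly continuous.*

*Then the sequence $\{x_j\}$ of Algorithm 1 converges strongly to $z=P_S(\rho)$.*

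*Proof.* Since $V_j\le E_j/2+M$, inequality (3.2) and Lemma 2.3(1) show that $\{E_j\}$ is bounded. Hence so are $\{x_j\}$, $\{R_j\}$ and $\{V_j\}$.

*Case 1.* We first prove that $R_j\to0$. Otherwise there are $\delta>0$ and indices $n_k\ge2k$ such that $R_{n_k}\ge\delta$ and the intervals $I_k=[n_k-k,n_k)$ satisfy $\alpha(I_k)\le1/k$. Summing (3.2) over $I_k$ and using sparsity gives $\sum_{j\in I_k}R_j^2\le M$. So $R_{m_k}\to0$ for some $m_k\in I_k$.

By compactness, a subsequence of $\{w_{m_k}\}$, and hence of $\{x_{m_k}\}$, converges strongly to a point $z'$. Lemma 3.3 gives $z'\in S$. Apply Lemma 3.2 to $z'$, and mark the resulting quantities with a prime. Then $E'_{m_k}\to0$ along the subsequence, and
$$E'_{j+1}\le M^{\chi'_j}E'_j+M\alpha_j.$$
The number of $j\in I_k$ with $\chi_j'=1$ is bounded. Consequently
$$R_{n_k}^2\le ME'_{n_k}\le M\big(E'_{m_k}+\alpha(I_k)\big)\to0,$$
a contradiction.

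All cluster points of the relatively compact sequence $\{x_j\}$ therefore lie in $S$. Since $z=P_S(\rho)$, we have $\limsup V_j\le0$. Now (3.2) and Lemma 2.3(1) give $E_j\to0$.

*Case 2.* We claim that $\limsup\big(V_j-\gamma R_j^2/(8\alpha_j)\big)\le0$. If this expression exceeds some $\delta>0$ along a subsequence, then $R_j\to0$ there. By Lemma 3.3, a further subsequence of $\{x_j\}$ converges weakly to some $\bar x\in S$. Along it, $V_j\to2\langle\rho-z,\bar x-z\rangle\le0$, a contradiction.

Since $R_j^2\le ME_j$, inequality (3.2) now has the form required by Lemma 2.3(2), with $\delta_j\to0$. Hence $E_j\to0$. ∎

Both sparsity conditions hold when $\Gamma_j\to0$. For comparison, the proof in [1] uses sequential weak continuity and $\Gamma_j/\alpha_j\to0$ in addition to its listed assumptions.

## 4. Counterexamples

Multiplying $B$, $\Gamma_j$ and $\psi$ by $\lambda_0$, and replacing the initial step by $1$, changes neither $x_j$ nor $\Gamma_j/\psi$. We therefore take $\lambda_0=1$. Auxiliary notation is local to each subsection.

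### 4.1. Parameters bounded away from zero

**Example 4.1.** *Let $(A_4)$ hold with $\inf_j\Gamma_j>0$, and let $\mu,\psi,\lambda_0$ be arbitrary. There are a line $C\subset\mathbb R^3$ through $\rho=0$ and a convex function $f$ with Lipschitz gradient such that $B=\nabla f$ satisfies $(A_2)$, but $\inf_j\operatorname{dist}(x_j,C)>0$ for all $x_0$ in a nonempty open set.*

*Proof.* Write $x=(p,q)\in\mathbb R\times\mathbb R^2$ and let $C=\{q=0\}$. Let $e_j=(1,0)$ for even $j$ and $e_j=(0,1)$ for odd $j$. Put
$$\gamma=\tfrac12\inf_j(1-\alpha_j)\Gamma_j>0,\qquad s=\mu\gamma/5.$$
We choose $R$ large, and then $K$ large. Define the affine functions
$$\begin{aligned}A_j&=(-1)^jsp-K\langle q,e_j\rangle,\\ A_j'&=-(-1)^jsp-(K+s)\langle q,e_j\rangle-s\gamma/2,\\ A_*&=A_0'-\langle q,e_0+\Gamma_0e_1\rangle-R/2,\end{aligned}$$
and the compact sets
$$\begin{aligned}W_j&=\{q=0,\ s/2\le(-1)^jp\le3s\},\\
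X_j&=\{0\le(-1)^jp\le s,\ -2\bar\Gamma\le\langle q,e_j\rangle\le-\gamma,\ |\langle q,e_{j+1}\rangle|\le\gamma/2\},\\
U&=\{0\le p\le s,\ \|q+Re_0\|\le1\}.\end{aligned}$$
Only the parity of $j$ matters, so there are five functions.

For large $R$, we have $A_*<A_0'$ on every $W_j$ and $X_j$, and $A_*>A_0'>A_0$ on $U$. On $X_j$, we have $A'_j-A_j\ge s(\gamma/2-2s)>0$. Comparing the terms of order $K$, we find that for large $K$ the unique largest function is $A_j$ on $W_j$, $A_j'$ on $X_j$, and $A_*$ on $U$.

Let $f$ be a Moreau envelope of the maximum, with $\delta$ so small that $\nabla f$ equals the corresponding constant gradient on each of these sets. Along $C$, the derivative of $f$ is $s$ on $W_0$ and $-s$ on $W_1$. So $f$ has a minimizer on $C$, and $(A_2)$ holds.

Let $x_0\in U$. We prove by induction that $\lambda_j=1$ and $x_j=(p_j,q_j)\in X_j$ for $j\ge1$. The $O$-terms refer to $K\to\infty$ and are uniform in $j$.

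Since $\|\Theta_id_i\|\le\bar\Gamma$ for all $i$, the induction hypothesis gives $d_j=(0,Ke_{j-1})+O(1)$ for $j\ge1$. Also $d_0=(0,Ke_0)+O(1)$. In both cases,
$$d_{j+1}=\big((-1)^js,\ K_je_j+\Gamma_je_{j+1}\big)+O(1/K),\qquad K_j=K+O(1).$$
Thus $w_j\in W_j$, and $\mathbf n_j$ has first coordinate zero and unit direction $(0,e_j)+O(1/K)$. Moreover,
$$x_j-B(w_j)=\mathbf n_j+\big(p_j-(-1)^js,\ (K-K_j)e_j-\Gamma_je_{j+1}+O(1/K)\big).$$
This point lies outside $T_j$, whose boundary is $\mathbf n_j^\perp$. Projecting gives
$$y_j=\big(p_j-(-1)^js,\ -\Gamma_je_{j+1}+O(1/K)\big),$$
so $x_{j+1}=(1-\alpha_j)y_j\in X_{j+1}$.

For $j\ge1$, we have $\|B(x_j)-B(w_j)\|=\sqrt5\,s\le\mu\gamma\le\mu\|x_j-w_j\|$. For $j=0$, the left side is at most $\sqrt5\,s+1+\Gamma_0\le\mu(R-1)\le\mu\|x_0-w_0\|$. Hence $\lambda_{j+1}=1$, which completes the induction. Every $X_j$ has distance at least $\gamma$ from $C$. ∎

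### 4.2. An arbitrary bounded sequence violating (1.1)

Suppose that $(A_4)$ holds and (1.1) fails. Fix $\mu\in(0,1)$ and $\psi\ge10^6\bar\Gamma/\mu$. We first construct a planar trajectory and then add a third coordinate that records its excursions.

**Constants.** Put
$$\eta=\mu/20,\qquad\ell=\eta/100,\qquad\kappa=1-20\ell,\qquad g=1-3\ell,\qquad\theta_j=\Gamma_j/\psi\le\ell/500.$$
Choose $\epsilon>0$ such that $\{j:\theta_j>\epsilon\}$ is not sparse. Put $K=4/(\eta\epsilon)$ and $e=(1,K)$. Let $a$ be an odd power of $\kappa^{1/2}$ with
$$a\le\min\{\epsilon/4,\ \mu/(10\|e\|)\}.$$
Finite unions of sparse sets are sparse, and a shift by one preserves sparsity. Hence there is $\theta_*\in[\epsilon,\ell/500]$ such that
$$\mathcal N=\{n:\theta_*\le\theta_{n+1}\le\theta_*+a\ell\}$$
is not sparse. Define
$$\beta=\theta_*(g-a)-a\ell,\qquad Q=K\beta,\qquad P=(1+3\eta/2)^{-1},$$
$$v=(-P,Q),\qquad X=(\beta-a,Q).$$
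Then $\epsilon/2\le\beta\le\ell/500$ and $\eta Q\ge2$.

Finally, fix a sufficiently small $c>0$. The constants in the $O$-terms below, and the required smallness of $c$, depend only on the numbers already chosen.

**Schedule.** Choose $j_0$ with $\alpha_j\le c^4\kappa$ for $j\ge j_0$. Then choose $m_0>j_0$ with
$$2^{-j_0-1}\prod_{j<m_0}\big[(1-\alpha_j)(1+c)\big]\ge1. \tag{4.1}$$
No tail of $\mathcal N$ is sparse. We can therefore select nonempty finite blocks $\mathcal N_0,\mathcal N_1,\dots\subset\mathcal N$, each lying after the preceding one, such that:

- $\mathcal N_0$ consists of one index, which is at least $m_0+9/c$;
- $\#\mathcal N_k\ge k\kappa^{-2k}$, and $\mathcal N_k$ lies in an interval $I_k$ with $\alpha(I_k)\le1$;
- any two selected indices differ by at least $9/c$;
- $\alpha_j\le c^4\kappa^{k+1}$ for $j\ge\min\mathcal N_k$.

Put $\varphi_k=c^32^{-\max\mathcal N_k}$.

**The planar operator.** Write $p(x),q(x)$ for the coordinates of $x\in\mathbb R^2$, and put
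$$\xi=\frac{1-p}{\ell},\qquad b(\xi)=c\max\{0,\,2-|\xi-2|\}.$$
Let $\zeta(p)$ equal $\eta$ for $p\le\beta-a-\ell c^3/2$, equal $2\eta$ for $p\ge\beta-a+\ell c^3/2$, and be affine in between. Define $F_k$ on seven compact sets as follows.

| Set | Definition | $F_k$ |
|---|---|---|
| $Z_1$ | $q=0,\ \lvert\xi\rvert\le4,\ \lvert\xi-3\rvert\ge c^2/4$ | $\ell(b(\xi)+\varphi_k)e$ |
| $Z_2$ | $q=0,\ \lvert\xi-3\rvert\le c^3$ | $(g-a)e$ |
| $Z_3$ | $q=0,\ \lvert p-a\rvert\le a\ell$ | $(g+a)e$ |
| $Z_4$ | $q=0,\ \lvert p+a\rvert\le3a\ell$ | $-\beta e$ |
| $Z_5$ | $\lVert x-X\rVert\le\ell$ | $(1-\zeta(p))v$ |
| $Z_6$ | $\lVert x-X+(1-t)v\rVert\le\ell$ for some $t\in[\eta,2\eta]$ | $(1+q/Q)v$ |
| $Z_7$ | $\lvert\xi\rvert\le2,\ -3\eta Q\le q\le-\eta Q/2$ | $-\ell\varphi_ke$ |

Let $Z$ be the compact set consisting of $0$ and all the sets $\kappa^kZ_i$, $k\ge0$. Put $F(0)=0$, and $F(\kappa^kx)=\kappa^kF_k(x)$ for $x\in\bigcup_iZ_i$.

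**Lemma 4.2.** *The map $F$ is well defined. There are a Lipschitz function $h$ and a convex, positively $2$-homogeneous function $f$ with Lipschitz gradient, both zero at $0$ and positive elsewhere on $\mathbb R^2$, such that*
$$F=h\,\nabla f/\|\nabla f\|\qquad\text{on }Z\setminus\{0\}.$$

*Proof.* The dilates of $\Delta=[1-4\ell,1+4\ell]$ by the powers of $\kappa^{1/2}$ are pairwise disjoint. The seven sets fall into four groups:

- On the positive axis, $p\in\Delta$ on $Z_1\cup Z_2$, and $p\in a\Delta$ on $Z_3$.
- On the negative axis, $-p\in a\Delta$ on $Z_4$.
- In the open upper half-plane, $p/P+q/Q\in\Delta$ on $Z_5\cup Z_6$.
- In the open lower half-plane, $p\in\Delta$ on $Z_7$.

Also $Z_1\cap Z_2=Z_5\cap Z_6=\emptyset$. Since $a$ is an odd power of $\kappa^{1/2}$, the sets $\kappa^kZ_i$ are pairwise disjoint.

The $Z_i$ are compact and omit $0$. So distinct sets $\kappa^kZ_i$ and $\kappa^{k'}Z_{i'}$ have distance at least a fixed positive multiple of $\max\{\kappa^k,\kappa^{k'}\}$. The $F_k$ are uniformly bounded and uniformly Lipschitz on each $Z_i$. Hence $F$ is Lipschitz on $Z$, with some constant $\Lambda>0$, and it vanishes only at $0$. We take the usual Lipschitz extension of $\|F\|$ (see [6]),
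$$h(x)=\min_{y\in Z}\big(\|F(y)\|+\Lambda\|x-y\|\big).$$

For the direction, consider
$$G(x)=\max\big\{\tfrac12\|x\|,\ \langle e,x\rangle,\ M_1\langle v,x\rangle,\ -M_2\langle e,x\rangle\big\}.$$
On $Z_1\cup Z_2\cup Z_3$, the second entry is the unique maximum. On $Z_5\cup Z_6$ we have $|p|\le1\le q$, so $\langle e,x\rangle$ and $\langle v,x\rangle$ are positive. For large $M_1$, the third entry is the unique maximum there. On $Z_4\cup Z_7$ we have $\langle e,x\rangle<0$. Once $M_1$ is fixed, the fourth entry is the unique maximum there for large $M_2$.

Let $f$ be a Moreau envelope of $G^2/2$. It is positively $2$-homogeneous and positive away from $0$. For small $\delta$, its gradient is a positive multiple of $e$, $v$ and $-e$ on these three unions, respectively. Homogeneity extends this to their dilates. ∎

Let $C_0=\{q\ge0\}$ and $\rho_0=(1,0)$. Starting with $d_0=-F(x_0)$, consider the planar recursion
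$$\begin{aligned}d_{j+1}&=-F(x_j)+\theta_jd_j,& w_j&=P_{C_0}(x_j+d_{j+1}),\\ y_j&=P_{T_j}(x_j-F(w_j)),& x_{j+1}&=\alpha_j\rho_0+(1-\alpha_j)y_j.\end{aligned} \tag{4.2}$$
As in Algorithm 1, $T_j=C_0$ if $q(x_j+d_{j+1})<0$, and $T_j=\mathbb R^2$ otherwise.

**Lemma 4.3.** *There is $x_0$ for which all the points $x_j,w_j$ of (4.2) lie in $Z$,*
$$\|F(x_j)-F(w_j)\|\le\tfrac\mu2\|x_j-w_j\|\qquad\text{for all }j, \tag{4.3}$$
*and $w_n\in\kappa^kZ_3$ for all $k$ and all $n\in\mathcal N_k$.*

*Proof.* We use a shooting argument with nested compact intervals of starting points. If the range of a continuous function on such an interval contains $[A,A']$, then its range on some compact subinterval is exactly $[A,A']$. We call the passage to that subinterval *cutting*.

At *level $k$* we divide all vectors by $\kappa^k$. Then $F$ becomes $F_k$ and the anchor becomes $(\kappa^{-k},0)$. Call an interval of starting points *ready at time $m$ and level $k$* if:

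- all iterations before $m$ have $x_j,w_j\in Z$ and satisfy (4.3);
- $(x_m,d_m)$ depends continuously on the starting point;
- at level $k$, we have $x_m\in Z_7$, $|p(d_m)|\le2$ and $-2Q\le q(d_m)\le0$;
- at level $k$, the range of $\xi(x_m)$ is $[-2,1]$.

**Step 1: waiting for a selected index.** Let $n\in\mathcal N_k$ with $k\ge1$, and let $m-3$ be the preceding selected index. Suppose that an interval is ready at time $m$ and level $k$. By the schedule, $n-m\ge8/c$ and $\alpha_j\le c^4\kappa^k$ for $j\ge m$. We cut the interval so that
$$x_n\text{ ranges over all of }Z_2,\qquad d_n=O(c). \tag{4.4}$$

Write $\varphi=\varphi_k$, $\xi_j=\xi(x_j)$ and $\omega_j=\xi(w_j)$. For the iterations $m\le j<n$, we provisionally use the formula of $Z_1$ on the whole segment $\{q=0,\ |\xi|\le4\}$. We check afterwards that the retained trajectories evaluate it only on $Z_1$.

We have $d_{m+1}=\ell\varphi e+\theta_md_m$. Hence
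$$|p(d_{m+1})|\le\ell/100,\qquad q(d_{m+1})\le\ell\varphi K,\qquad q(x_m+d_{m+1})<0.$$
For $j>m$, the direction $d_{j+1}=-\ell(b(\xi_j)+\varphi)e+\theta_jd_j$ has negative second coordinate. Thus $T_j=C_0$ throughout this phase, and $w_j,y_j,x_{j+1}$ lie on the axis. As long as $-2\le\xi_j\le7/2$, the recursion reads
$$\omega_j=\xi_j+b(\xi_j)+\pi_j+\sigma_j,\qquad \xi_{j+1}=\xi_j+b(\omega_j)+\varphi-\pi_j', \tag{4.5}$$
with
$$0\le\pi_j\le c/10,\qquad|\sigma_j|\le2^{m-j}/10,\qquad0\le\pi_j'\le c^3. \tag{4.6}$$
Indeed, $\pi_m=0$ and $\sigma_m=-b(\xi_m)-p(d_{m+1})/\ell$. For $j>m$,
$$\pi_j=\varphi+\sum_{m<i<j}\theta_{i+1}\cdots\theta_j\,(b(\xi_i)+\varphi),\qquad\sigma_j=-\theta_{m+1}\cdots\theta_j\,\frac{p(d_{m+1})}\ell .$$
The anchor contributes $\pi'_j=\alpha_j(\kappa^{-k}-p(y_j))/\ell=O(c^4)$, which is nonnegative because $k\ge1$. In particular, $|\omega_j|\le4$.

Two consequences of (4.5) and (4.6) are
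$$\xi_j\le-1\ \Longrightarrow\ \xi_{j+1}\le\xi_j+\varphi,\qquad\qquad\xi_j\ge1\ \Longrightarrow\ \xi_{j+1}\ge\xi_j+c/3. \tag{4.7}$$
In the first case $\omega_j<0$. In the second, $0.9\le\omega_j\le3.61$, so $b(\omega_j)\ge0.39c$.

Since $n\varphi\le1$, we can use (4.7) to cut successively so that the range of $\xi_j$ is
$$\big[-2+(j-m)\varphi,\ \min\{1+(j-m)c/3,\ 7/2\}\big].$$
At $j=n$ the right endpoint is $7/2$. A last cut makes the range of $\xi_n$ equal to $[3-c^3,3+c^3]$. The values of $F_k$ used in this phase are $O(c)$, and the contribution of $d_m$ decays geometrically. Hence $d_n=O(c)$, which gives (4.4).

We now check that $\xi_j$ and $\omega_j$ stay at distance at least $c^2/4$ from $3$ for $m\le j<n$. If $\xi_j<2$, then $\omega_j<2.2$. Suppose that $\xi_j\ge2$. By (4.7), $\xi_j\le\xi_n-c/3\le3-c/4$, so $b(\xi_j)\ge c$. Each iteration increases $\xi$ by at most $3c$. Therefore $j-m\ge1/(3c)$, and $|\sigma_j|\le c^3$ for small $c$.

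It follows that $c-c^3\le\omega_j-\xi_j\le3c$. Both points lie where $b$ has slope $-c$, so
$$\omega_j-\xi_{j+1}=c(\omega_j-\xi_j)+\pi_j+\sigma_j-\varphi+\pi_j'\in[c^2/2,\ c/5].$$
For $j=n-1$, this gives $\omega_j\ge3+c^2/4$. For $j\le n-2$, it gives $\omega_j\le\xi_n-c/3+c/5\le3-c/10$. The provisional trajectories are therefore trajectories of (4.2).

Inequality (4.3) holds for $m<j<n$ because $F_k$ is $c\|e\|$-Lipschitz on $Z_1$. It holds for $j=m$ because its left side is $O(c)$, while $\|x_m-w_m\|\ge\eta Q/2\ge1$.

**Step 2: the excursion.** Assume (4.4) for some $n\in\mathcal N_k$, $k\ge0$. Then $x_n=(g+t,0)$, where $t$ ranges over $[-\ell c^3,\ell c^3]$. In each of the next three iterations, the anchor moves the point by $O(c^4)$.

*Iteration $n$.* We have $d_{n+1}=-(g-a)e+O(c)$. Thus $T_n=C_0$ and $w_n=(a+O(c),0)\in Z_3$. Consequently
$$y_n=(-a+t,0),\qquad x_{n+1}=(-a+t+O(c^4),0)\in Z_4.$$
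Inequality (4.3) holds because $2a\|e\|\le\mu/5$ and $\|x_n-w_n\|\ge1/2$.

*Iteration $n+1$.* Since $n\in\mathcal N$,
$$d_{n+2}=\big(\beta-\theta_{n+1}(g-a)\big)e+O(c)=-a'e+O(c),\qquad a\ell\le a'\le2a\ell .$$
Thus $T_{n+1}=C_0$ and $w_{n+1}=(-a-a'+O(c),0)\in Z_4$. The left side of (4.3) is zero. The memory has kept $w_{n+1}$ on the axis, but the second step reaches height $Q$:
$$y_{n+1}=x_{n+1}+\beta e,\qquad x_{n+2}=X+(t,0)+O(c^4)\in Z_5.$$
As $t$ varies, $\zeta:=\zeta(p(x_{n+2}))$ takes every value in $[\eta,2\eta]$.

*Iteration $n+2$.* We have $d_{n+3}=-(1-\zeta)v+\theta_{n+2}d_{n+2}$ and $\|d_{n+2}\|\le\ell$. Therefore
$$x_{n+2}+d_{n+3}=X-(1-\zeta)v+z,\qquad\|z\|\le\ell.$$
This point lies in $Z_6\subset\operatorname{int}C_0$. So it equals $w_{n+2}$, and $T_{n+2}=\mathbb R^2$. Put $\zeta'=q(w_{n+2})/Q$, so that $|\zeta'-\zeta|\le\ell$. Then
$$\|F_k(x_{n+2})-F_k(w_{n+2})\|=(\zeta+\zeta')\|v\|\le\tfrac\mu4\|v\|,\qquad\|x_{n+2}-w_{n+2}\|\ge\tfrac12\|v\|,$$
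which proves (4.3).

Finally, $x_{n+3}=X-(1+\zeta')v+O(c^3)$. Hence
$$-2.1\eta Q\le q(x_{n+3})\le-0.9\eta Q,\qquad\big|p(x_{n+3})-1-P(\zeta-3\eta/2)\big|\le2\ell.$$
Each of the three iterations uses a single formula for $T_j$, so continuity in the starting point is preserved. As $P\eta/2\ge46\ell$, the range of $p(x_{n+3})$ contains $[1-40\ell,1+40\ell]$. This interval contains both $[1-\ell,1+2\ell]$ and $\kappa[1-\ell,1+2\ell]$.

The formula for $d_{n+3}$ gives the bounds required for readiness, also after division by $\kappa$. We can thus cut to an interval that is ready at time $n+3$, at either level $k$ or level $k+1$. We choose the level of the next selected index.

**Step 3: the start.** It remains to obtain (4.4) for the index $n\in\mathcal N_0$. Take $x_0$ on the axis with $0\le\xi_0\le2^{-j_0-1}$, and write $\varphi=\varphi_0$. At level $0$ the anchor has $\xi=0$. The first formula of (4.5) holds with $\sigma_j=0$ and $0\le\pi_j\le c/10$, and
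$$\xi_{j+1}=(1-\alpha_j)\big(\xi_j+b(\omega_j)+\varphi\big)\ge0.$$

Put $\Xi_j=\max_{i\le j}\xi_i$. Then $\omega_j\le\Xi_j+2(c\,\Xi_j+\varphi)$, so $\Xi_{j+1}\le2\Xi_j+2\varphi$. It follows that $\xi_j\le2^j(\xi_0+2\varphi)$. In particular, all starting points give $\xi_j<1$ for $j\le j_0$. The starting point $\xi_0=0$ gives $\xi_j\le2c^3$ for all $j\le n$.

While $\xi_j<1$, we also have $\xi_{j+1}\ge(1-\alpha_j)(1+c)\xi_j$. By (4.1), there is a first time $m\in(j_0,m_0]$ at which some starting point gives $\xi_m\ge1$. Shorten the interval from the right so that $\max\xi_m=1$.

From time $m$ on, (4.5) and (4.6) hold with $\pi_j'=\alpha_j\xi(y_j)\ge0$. Repeat Step 1, shortening only from the right until the last cut. No lower cut is needed, since $\xi_j\ge0$ and the left endpoint gives $\xi_j\le2c^3$. This yields (4.4), with all earlier $x_j,w_j$ in $Z_1$.

Alternating Steps 2 and 1 now produces nested nonempty compact intervals. Any point of their intersection has the required properties. ∎

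**Theorem 4.4.** *Let $(A_4)$ hold and (1.1) fail. Let $\mu\in(0,1)$, $\lambda_0>0$ and $\psi\ge10^6\bar\Gamma/\mu$. There are a half-space $C\subset\mathbb R^3$, an operator $B$ satisfying $(A_2)$ and $(A_3)$, and points $x_0,\rho\in C$ for which the sequence $\{x_j\}$ of Algorithm 1 is unbounded.*

*Proof.* Take $f,h$ from Lemma 4.2. The function $\sqrt{2f}$ is nonnegative and positively homogeneous, with convex sublevel sets. Hence it is convex and Lipschitz. By Euler's identity $\langle\nabla f(x),x\rangle=2f(x)$, both $\sqrt{2f(x)}$ and $\|\nabla f(x)\|$ are comparable to $\|x\|$.

For $(x,\tau)\in\mathbb R^2\times\mathbb R$ and a small $r>0$, put
$$N=\sqrt{2f(x)+\tau^2},\qquad\tau_-=\max\{-\tau,0\},\qquad h_r(x)=rh(x/r).$$
Define
$$B(x,\tau)=\frac{h_r(x)+\tau_-}{\|\nabla f(x)\|+\tau_-}\,\big(\nabla f(x),\ \tau-N\big),$$
with $B=0$ on the ray $\{0\}\times[0,\infty)$.

Since $|\tau-N|\le\sqrt{2f(x)}+2\tau_-$, Lemma 2.4 shows that $B$ is Lipschitz on $\mathbb R^3$. The function $\Phi=N-\tau$ is convex, nonnegative and zero on the ray. Off the ray, $\nabla\Phi=(\nabla f,\tau-N)/N$. Thus $B$ is everywhere a positive multiple of a subgradient of $\Phi$, and so it is pseudomonotone. With $C=C_0\times\mathbb R$, the ray consists of solutions.

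For $\tau\ge1$ and $x\in rZ$, we have $B(x,\tau)=(rF(x/r),-D(x,\tau))$, where
$$D(x,\tau)=\frac{h_r(x)\sqrt{2f(x)}}{\|\nabla f(x)\|}\cdot\frac{\sqrt{2f(x)}}{N+\tau}\ge0 .$$
On $\{\tau\ge1\}$, both factors are Lipschitz and bounded by $M\|x\|$, with constants independent of $r$. The set $Z$ lies in the ball of radius $2Q$. Fix $r$ so small that, on the cylinder $\{\|x\|\le2Qr,\ \tau\ge1\}$, the function $D$ is $\mu/2$-Lipschitz and $\|B\|\le\psi/2$.

Let $\hat x_j,\hat w_j,\hat d_j$ be the planar sequences of Lemma 4.3. Run Algorithm 1 with $x_0=(r\hat x_0,1)$ and $\rho=(r\rho_0,1)$. Write $\tau_j$ for the last coordinate of $x_j$. By induction:

- $\lambda_j=1$ and $\|d_j\|\le\psi$, so $\Theta_j=\theta_j$;
- the planar parts of $x_j,w_j,d_j$ are $r\hat x_j,r\hat w_j,r\hat d_j$;
- $\tau_j\ge1$, and the last coordinate of $d_j$ is nonnegative.

Indeed, neither projection changes the last coordinate, so $x_j$ and $w_j$ lie in the cylinder. Then $\|d_{j+1}\|\le\psi/2+\theta_j\psi\le\psi$. Moreover, (4.3) and the bound on $D$ give $\|B(x_j)-B(w_j)\|\le\mu\|x_j-w_j\|$, so $\lambda_{j+1}=1$. The last coordinate obeys
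$$\tau_{j+1}-\tau_j=(1-\alpha_j)D(w_j)-\alpha_j(\tau_j-1), \tag{4.8}$$
which preserves $\tau_j\ge1$.

Suppose that $\tau_j\le T$ for all $j$. The last coordinate of $w_j$ is then at most $T+\psi$. For $n\in\mathcal N_k$ we have $\hat w_n\in\kappa^kZ_3$. Both factors of $D(w_n)$ are therefore at least a fixed positive multiple of $\kappa^k$, so $D(w_n)\ge c'\kappa^{2k}$ with $c'>0$ independent of $k$. Summing (4.8) over $I_k$ gives
$$T\ge\tfrac12c'\kappa^{2k}\,\#\mathcal N_k-T\alpha(I_k)\ge\tfrac12c'k-T.$$
This is false for large $k$. ∎

### 4.3. The characterization

Both constructions extend to any Hilbert space $\mathbb R^3\oplus H'$ by using the set $C\times H'$ and the operator $(x,x')\mapsto(B(x),0)$. The extended operators are sequentially weakly continuous. Theorems 3.4 and 4.4 now give the main result.

**Theorem 4.5.** *Let $H=\mathbb R^n$ with $n\ge3$, and let $\{\alpha_j\}$ and $\{\Gamma_j\}$ satisfy $(A_4)$. The following are equivalent.*

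1. *Condition (1.1) holds.*
2. *For all $B,C$ satisfying $(A_1)$–$(A_3)$ and all $\mu,\psi,\lambda_0,x_0,\rho$, the sequence $\{x_j\}$ of Algorithm 1 converges to $P_S(\rho)$.*
3. *For all such data, $\{x_j\}$ is bounded.*

*The equivalence also holds for fixed $\mu,\psi,\lambda_0$, provided that $\psi\ge10^6\bar\Gamma/\mu$.*

For nonincreasing parameters, Theorem 3.4(2) and Example 4.1 give an answer that needs neither finite dimension nor a restriction on $\psi$.

**Corollary 4.6.** *Let $3\le\dim H\le\infty$, let $(A_4)$ hold with $\{\Gamma_j\}$ nonincreasing, and fix $\mu,\psi,\lambda_0$. Algorithm 1 converges strongly to $P_S(\rho)$ for all solvable Lipschitz monotone problems and all $x_0,\rho$ if and only if $\Gamma_j\to0$. The same holds for the class of solvable problems with a Lipschitz, pseudomonotone and sequentially weakly continuous operator.*

## 5. Conclusion

For bounded conjugate parameters in $\mathbb R^n$, $n\ge3$, the summability assumption of [1] can be weakened to (1.1) and no further. When (1.1) fails, no increase of the damping constant $\psi$ restores a guarantee of bounded iterates.

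Some cases are not settled here. In infinite dimensions, with sequentially weakly continuous operators, sparsity of the sets $J_\epsilon$ is necessary and their being very sparse is sufficient; the cases in between remain open. We have also not treated unbounded sequences $\{\Gamma_j\}$, necessity in dimensions one and two, or necessity for a fixed small $\psi$ beyond Example 4.1.
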